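# Universal Quenching of Steady-State Variability by Stimuli in Mean-Field Random Networks with Symmetric Sigmoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stimuli reduce the trial-to-trial variability of neural responses, and chaotic random networks reproduce this effect for particular inputs. We prove that, in the steady state, the form of the input does not matter. The result holds for infinitely large networks with Gaussian couplings and a smooth odd sigmoid whose slope decreases away from zero. The stimulus may have any time course and any distribution across neurons, provided that it is independent of the couplings. If the variability converges, its limit is at most the spontaneous level, and it is strictly lower whenever the filtered stimulus is sustained. Without convergence, an explicit inequality shows that the variability can stay a fixed distance above that level only by oscillating. The amount of quenching can also depend on history. In tanh networks with gain at least 2, a sufficiently fast sinusoid of suitable amplitude supports both a nearly noiseless response and a highly variable one. The two coexist for all time when weak private noise is present, and for times that diverge with the frequency when it is absent.

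---

Cortical neurons respond differently each time a stimulus is repeated, yet they vary less across trials during stimulation than at rest [1]. Large random rate networks generate such variability through chaos [2]. Rajan, Abbott and Sompolinsky [3] found, by simulation and by solving mean-field equations numerically, that a sinusoidal input lowers this variability and eventually removes it. They proposed that the effect is a general feature of driven nonlinear networks. Here we prove this for the steady variability of infinitely large networks with a symmetric sigmoid, allowing any stimulus that is independent of the connectivity. We then return to sinusoids and show that, for strong coupling and high frequency, the stimulus alone does not determine how much variability remains.

The network consists of $N$ neurons with activations obeying

$$dx_i=\Big(-x_i+\sum_{j=1}^N J_{ij}\phi(x_j)+H_i(t)\Big)dt+\sqrt{2D}\,dB_i,\qquad x_i(0)=h_i(0)+\nu_i(0).\tag{1}$$

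The couplings are independent centered Gaussians of variance $g^2/N$, with $g>0$. A *stimulus* consists of pairs $(h_i(0),H_i)$ that are independent and identically distributed over neurons and independent of $J$, with $\mathbb E\,h(0)^2+\mathbb E\int_0^TH^2dt<\infty$ for every $T$. It need not be Gaussian, stationary or of zero mean, and it may be a deterministic input common to all neurons. The filtered stimulus $h$ solves $\dot h=-h+H$.

The couplings and the stimulus are the same on every trial. The Brownian motions $B_i$ and the centered Gaussian variables $\nu_i(0)$, of variance $v(0)>0$, are drawn independently for each neuron and each trial. The private noise intensity is $D\ge0$, and $D=0$ gives the deterministic network of [3].

Throughout, $\phi$ is bounded and continuously differentiable, with $0\le\phi'\le1$. We call it a *symmetric sigmoid* if it is also odd, has three bounded continuous derivatives, satisfies $\phi'(0)=1$, and has $\phi'$ nonincreasing on $[0,\infty)$. The standard example is $\tanh$.

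We measure variability by comparing two trials,

$$v(t)=\lim_{N\to\infty}\frac1{2N}\sum_{i=1}^N\big(x_i^1(t)-x_i^2(t)\big)^2.\tag{2}$$

The limit exists in probability by Lemma 1 below, and it is always taken before $t\to\infty$. We write $\sigma_t=\sqrt{v(t)}$, and $v_-$ and $v_+$ for the lower and upper limits of $v(t)$ at large times. With $Z$ a standard Gaussian variable and $\Phi(x)=\int_0^x\phi$, let

$$F(v)=g^2\,\mathbb E\,\phi(\sqrt v Z)^2,\qquad \Psi(v)=g^2\operatorname{Var}\Phi(\sqrt vZ).\tag{3}$$

For a symmetric sigmoid, with $g>1$ or $D>0$, earlier work [2,4] identifies the variance of spontaneous activity as the unique positive root $v_*$ of

$$v_*^2=D^2+2\Psi(v_*).\tag{4}$$

Our main result compares every stimulus with this level.

**Theorem 1.** *Let $\phi$ be a symmetric sigmoid, and suppose that $g>1$ or $D>0$. There is a constant $c>0$, depending only on $\phi$, $g$ and $D$, such that the following statements hold for every stimulus and every $v(0)>0$.*

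*(a) If $v(t)$ converges, then*

$$\lim_{t\to\infty}v(t)\le v_*-c\mu,\qquad\text{where}\quad \mu=\liminf_{t\to\infty}\mathbb E\min\{1,h(t)^2\}.\tag{5}$$

*(b) If $h\equiv0$ and $v(t)$ converges, its limit is exactly $v_*$.*

*(c) Whether or not $v(t)$ converges, if $v_->0$ then*

$$v_-^2-D^2-2\Psi(v_-)\le\Big(\frac{F(v_-)}{v_-}-1\Big)\big(v_+^2-v_-^2\big).\tag{6}$$

The left side of Eq. 6 is positive exactly when $v_->v_*$. A persistent excess over the spontaneous level therefore forces a definite gap between $v_+$ and $v_-$. Convergence of $v(t)$ is a weaker assumption than the stationarity used in [3], since nothing is assumed about correlations at unequal times. For the input $I\cos(\omega t+\theta_i)$ with uniform phases, Eq. 5 gives a reduction of at least a constant times $\min\{1,I^2/(1+\omega^2)\}$ at every amplitude and frequency.

The proof uses the mean-field equations for two trials, with both time arguments retained. Define

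$$K[A](t,s)=\int_0^t\!\!\int_0^s e^{-(t-t')-(s-s')}A(t',s')\,ds'dt'.$$

Let $\nu$ solve $d\nu=-\nu\,dt+\sqrt{2D}\,dB$ starting from $\nu(0)$. Its covariance is

$$n(t,s)=v(0)e^{-t-s}+D\big(e^{-|t-s|}-e^{-t-s}\big)>0.$$

Limits of the following kind are standard [5], and we give the argument by Gaussian conditioning [6].

**Lemma 1.** *The response on trial $a=1,2$ is described by $x^a=m+\xi^a$, with $m=h+y$. The processes $h,y,\xi^1,\xi^2$ are independent, and the last three are centered and Gaussian. With*

$$S(t,s)=g^2\,\mathbb E\,\phi(x^1_t)\phi(x^2_s),\qquad G(t,s)=g^2\,\mathbb E\,\phi(x^1_t)\phi(x^1_s)-S(t,s),\tag{7}$$

*their covariances are*

$$\mathbb E\,y_ty_s=K[S](t,s),\qquad \Delta(t,s):=\mathbb E\,\xi^a_t\xi^a_s=n(t,s)+K[G](t,s).\tag{8}$$

*The limit in Eq. 2 is $\Delta(t,t)$. The corresponding limit for the rates $\phi(x_i)$ is $G(t,t)/g^2$.*

*Proof.* Write $x^a=h+\nu^a+Y^a$, with $Y^a(t)=\int_0^te^{-(t-s)}J\phi(x^a(s))ds$. In this integral, replace $x^a(s)$ by its value at the preceding multiple of $\delta$. With probability tending to one $\|J\|\le3g$, and $h$ and $\nu^a$ are continuous in mean square. By Gronwall's inequality, the root-mean-square error on a bounded time interval tends to zero with $\delta$, in probability and uniformly for large $N$.

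In the modified network, $J$ multiplies finitely many vectors, each determined by $(h,\nu^1,\nu^2)$ and the earlier products. Orthonormalize these vectors in order. By rotation invariance, $J$ maps each new unit vector to a vector of independent Gaussians of variance $g^2/N$, independent of everything revealed so far. A new component of vanishing root-mean-square size can be dropped, because $\|J\|$ is bounded.

Induction and the law of large numbers now show that the normalized inner products of the vectors converge. Up to a vanishing error, the products are Gaussian, independent across neurons and independent of $(h,\nu^1,\nu^2)$. Their covariance is $g^2$ times the limiting inner product, which gives $S+G$ within a trial and $S$ between trials.

Both $S$ and $G$ are positive semidefinite, since they are the second-moment kernels of $\mathbb E[g\phi(x_t)\mid m]$ and of $g\phi(x_t)-\mathbb E[g\phi(x_t)\mid m]$. At each step the Gaussian input therefore splits into a shared part and independent private parts. The error bound makes the covariances converge as $\delta\to0$, and Eqs. 7 and 8 pass to the limit. ∎

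Thus $m$ is the trial-averaged response and $\xi$ is the noise. The kernels $S$, $G$ and $\Delta$ are bounded and continuous. Let $Z,Z_r$ be standard Gaussians with correlation $r$, independent of $m$. Price's formula [7], which follows from Gaussian integration by parts, gives

$$G(t,s)=g^2\sigma_t\sigma_s\int_0^{\rho}\mathbb E\big[\phi'(m_t+\sigma_tZ)\,\phi'(m_s+\sigma_sZ_r)\big]dr,\qquad\rho=\frac{\Delta(t,s)}{\sigma_t\sigma_s}.\tag{9}$$

Hence $G=V\Delta$ with $0\le V\le g^2$. Iterating the Volterra equation for $\Delta$ in Eq. 8 shows that $\Delta\ge0$ and $G\ge0$. In terms of $\Gamma(t,s)=\int_0^se^{-(s-s')}G(t,s')ds'$, the same equation gives

$$\partial_t\Delta=-\Delta+\Gamma\quad(t>s),\qquad \dot v=-2v+2\Gamma(t,t)+2D.\tag{10}$$

The noise also forgets every fixed interval of its past. By Eq. 8 and Fatou's lemma, the bounded function $M(s)=\limsup_{t\to\infty}\Delta(t,s)$ satisfies $M(s)\le g^2\int_0^sM$, so it vanishes. Consequently

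$$\lim_{t\to\infty}\int_0^{s_0}G(t,s')\,ds'=0\qquad\text{for every }s_0.\tag{11}$$

An equal-time estimate is too weak for Theorem 1. When $D=0$, applying the Cauchy–Schwarz inequality in Eq. 10 bounds $v_+$ only by the positive root of $F(v)=v$, which is about 38% above $v_*$ at large $g$. In fact, the undriven stationary equations have a continuum of solutions with variance above $v_*$ [2,8].

To exclude these, we view $\Delta(t,s)$ as a front that separates a forgotten past from a remembered one. Equation 4 is the equal-area, or Maxwell, condition for this front. If the variance is too large, the forgotten region gains on the present until the noise can no longer sustain itself. The next lemma makes this precise, using the idea of a travelling supersolution from the theory of bistable diffusion equations [9].

**Lemma 2.** *Let $f:[0,\infty)\to[0,\infty)$ be Lipschitz, with $f(c)/c$ nondecreasing. If $G(t,s)\le f(\Delta(t,s))$ whenever $t\ge s\ge s_0$, then*

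$$v_+^2\le D^2+2\int_0^{v_+}f(c)\,dc.\tag{12}$$

*Proof.* Note that $f$ is nondecreasing and $f(0)=0$. Put $U(c)=c^2/2-\int_0^cf$, and suppose that $2U(v_+)>D^2$. Choose $R>v_+$ close enough to $v_+$ that $U(R)>0$. Increase $s_0$ so that $\Delta(t,s)\le R$ for $t\ge s\ge s_0$.

We first construct the profile of the front. The ratio $U(c)/c^2$ is nonincreasing, so $U(c)\ge U(R)c^2/R^2$ on $[0,R]$. For small $\epsilon>0$, let $c_\epsilon$ be the largest minimizer of $U(c)-\epsilon c$ on $[0,R]$. It is positive because $U'(0)=0$, and it tends to zero with $\epsilon$. Thus $U'(c_\epsilon)=\epsilon$, and

$$U_\epsilon(c)=U(c)-U(c_\epsilon)-\epsilon(c-c_\epsilon)$$

is positive on $(c_\epsilon,R]$ and is $O((c-c_\epsilon)^2)$. The equation $W'=\sqrt{2U_\epsilon(W)}$, with $W(0)=R$, therefore has an increasing solution on $(-\infty,0]$ with values in $(c_\epsilon,R]$. This solution satisfies $W''=W-f(W)-\epsilon$. Since $W$ and $W'$ are bounded,

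$$\int_{-\infty}^ze^{-(z-z')}f(W(z'))\,dz'=W(z)-W'(z)-\epsilon.\tag{13}$$

We next move the profile slightly faster than time. Choose $\kappa>1$ with $(\kappa-1)\sup W'\le\epsilon/2$. By Eq. 11, choose $t_0>s_0$ so that $\int_0^{s_0}G(t,s')ds'\le\epsilon/2$ for $t\ge t_0$. For $t\ge t_0$ set

$$A(t)=\min\{t,\ s_0+\kappa(t-t_0)\},\qquad u(t,s)=\Delta(t,s)-W(s-A(t))\quad\text{for }s_0\le s\le A(t).$$

A given $s$ enters this region at the time $t_s\ge s$ for which $A(t_s)=s$, and $u(t_s,s)=\Delta(t_s,s)-R\le0$. Let $L$ be the Lipschitz constant of $f$, and let $M(t)=\max_s\max\{u(t,s),0\}$. For almost every $t>t_s$, Eqs. 10 and 13 give

$$\begin{aligned}\partial_tu+u&=\Gamma-W+A'W'\\&\le\int_{s_0}^se^{-(s-s')}f(\Delta(t,s'))\,ds'-\int_{-\infty}^se^{-(s-s')}f\big(W(s'-A(t))\big)ds'\le LM(t).\end{aligned}$$

Integrating from $t_s$ gives $M(t)\le L\int_{t_0}^tM$, so $M\equiv0$.

At late times $A(t)=t$, and the front has reached the diagonal. Equation 13 at $z=0$ then yields $\Gamma(t,t)\le R-W'(0)$. By Eq. 10, $v_+\le R-W'(0)+D$. Letting $\epsilon\to0$ gives $\sqrt{2U(R)}\le R-v_++D$. Letting $R\downarrow v_+$ contradicts $2U(v_+)>D^2$. ∎

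To apply the lemma, we need a bound on $G$ that does not involve the temporal structure of $m$. For $0\le r\le1$ define

$$Q(x,\sigma,r)=\mathbb E\,\phi'(x+\sigma Z)\phi'(x+\sigma Z_r)=\mathbb E\,\psi(x+\sigma\sqrt r\,Z)^2,\tag{14}$$

where $\psi(x)=\mathbb E\,\phi'(x+\sigma\sqrt{1-r}\,Z)$. The Hermite expansion expresses $Q$ as a power series in $r$ with nonnegative coefficients, so $Q$ is nondecreasing in $r$. Conditioning on $m$ and on the common part of $Z$ and $Z_r$, and using $2ab\le a^2+b^2$, bounds the expectation in Eq. 9 by

$$\tfrac12\,\mathbb E\,Q(m_t,\sigma_t,r)+\tfrac12\,\mathbb E\,Q(m_s,\sigma_s,r).$$

Suppose that $q$ is bounded and nondecreasing on $[0,1]$, and that $g^2\mathbb E\,Q(m_t,\sigma_t,r)\le q(r)$ for all $r$ and all sufficiently large $t$. If $0<w<v_-$, then $\rho\le\min\{1,\Delta/w\}$ at late times. Lemma 2 therefore applies with

$$f(c)=c\int_0^1q\big(r\min\{1,c/w\}\big)dr.$$

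This function equals $w\int_0^{c/w}q$ for $c\le w$ and $c\int_0^1q$ for $c\ge w$. The conclusion of the lemma becomes

$$v_+^2\le D^2+2w^2\int_0^1(1-r)q(r)\,dr+(v_+^2-w^2)\int_0^1q(r)\,dr.\tag{15}$$

*Proof of Theorem 1.* We first show that, for $\sigma$ in a compact subset of $(0,\infty)$, there is $c_1>0$ such that

$$Q(x,\sigma,r)\le Q(0,\sigma,r)\big(1-c_1\min\{1,x^2\}\big)\qquad\text{for all }x\text{ and }r.\tag{16}$$

A nonzero, bounded, even function that decreases to zero on $[0,\infty)$ is a mixture of indicators of intervals $[-l,l]$. Convolve such an indicator with a centered Gaussian density $p$. The result has derivative $p(x+l)-p(x-l)<0$ for $x>0$, and second derivative $2p'(l)<0$ at zero.

Apply this to $\phi'$ when $r<1$, and then to $\psi^2$ when $r>0$. In every case, $Q$ is even in $x$, decreases on $[0,\infty)$, and has $\partial_x^2Q<0$ at $x=0$. The function $\partial_x^2Q$ is jointly continuous in its three arguments. Compactness gives Eq. 16 for small $x$, and monotonicity extends it to all $x$.

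Using Price's formula once for $\phi$ and twice for $\Phi$, together with $\mathbb E\,\phi(\sqrt vZ)=0$, gives

$$\frac{F(v)}v=g^2\int_0^1Q(0,\sqrt v,r)\,dr,\qquad\frac{\Psi(v)}{v^2}=g^2\int_0^1(1-r)\,Q(0,\sqrt v,r)\,dr.\tag{17}$$

Because $\phi'$ decreases from one to zero, $Q(0,\sigma,r)$ is strictly decreasing in $\sigma$. Hence $\chi(v)=(D^2+2\Psi(v))/v^2$ is strictly decreasing and locally Lipschitz. It tends to zero as $v\to\infty$. As $v\to0$, it tends to $g^2$ if $D=0$ and to infinity if $D>0$. This confirms that Eq. 4 has a unique positive root.

For (c), take $q(r)=g^2Q(0,\sqrt w,r)$ in Eq. 15. This choice is allowed by Eq. 16 and the monotonicity in $\sigma$. Using Eq. 17 and letting $w\uparrow v_-$ gives Eq. 6.

For (a), call the limit $v$. Part (c) gives $v\le v_*$. If $v\le v_*/2$, Eq. 5 holds with any $c\le v_*/2$. Otherwise $v(t)$ eventually lies in $[v_*/2,2v_*]$, which fixes $c_1$. Since $y_t$ is symmetric and independent of $h_t$, we have $|m_t|\ge|h_t|$ with conditional probability at least $1/2$. Thus $\mathbb E\min\{1,m_t^2\}\ge\mu/4$ at late times, and the previous $q$ may be multiplied by $1-c_1\mu/4$. Equation 15 now gives

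$$\chi(v)-\chi(v_*)\ge\frac{c_1\mu\,\Psi(v)}{2v^2}\ge\frac{c_1\mu\,\Psi(v_*)}{2v_*^2}.$$

The Lipschitz bound for $\chi$ on $[v_*/2,v_*]$ proves Eq. 5.

For (b), it remains to exclude a limit $v<v_*$. When $h\equiv0$, oddness and Price's formula give $|S|\le g^2|K[S]|$, so $S=0$ and $m=0$.

The limit is positive. For $D>0$ this follows from $v(t)\ge n(t,t)$. If $D=0$ and $v(t)\to0$, then $V(t,s)\ge g_1^2$ for some $g_1>1$ and all $t,s\ge s_0$. Iterating Eq. 8 would give

$$v(t)\ge v(0)e^{-2t}\sum_{k\ge0}\frac{(g_1(t-s_0))^{2k}}{(k!)^2}\longrightarrow\infty,$$

which is a contradiction.

The function $\Delta$ is Lipschitz, so a sequence of its time translates converges locally uniformly. Put $f(c)=g^2v\int_0^{c/v}Q(0,\sqrt v,r)dr$ for $0\le c\le v$. By Eq. 10, the limits of $\Delta$ and $\Gamma$ satisfy, for all real $t\ge s$,

$$\Delta(t,s)=v+\int_s^t(\Gamma-\Delta)(t',s)\,dt',\qquad\Gamma(t,s)=v-D+\int_s^t\big(\Gamma-f(\Delta)\big)(t,s')\,ds'.$$

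Gronwall's inequality in $t-s$ shows that this system has at most one bounded solution. The solution therefore equals its own time translates, so $\Delta(t,s)=d(t-s)$, where

$$d''=d-f(d),\qquad d(0)=v,\qquad d'(0)=-D.$$

With $U$ as in Lemma 2, energy conservation gives $d'^2/2=E+U(d)$. Here $E=D^2/2-U(v)=v^2(\chi(v)-1)/2$, which is positive if $v<v_*$. For $0\le c<v$, the bound $U(c)\ge U(v)c^2/v^2$ gives $E+U(c)\ge(1-c^2/v^2)E>0$.

The function $d$ initially decreases. This is clear for $D>0$, and for $D=0$ the inequality $U(v)<0$ forces $f(v)>v$. It follows that $d$ reaches zero at a finite lag with nonzero slope, contradicting $\Delta\ge0$. ∎

Quenching carries over to firing rates. By Eqs. 16 and 17, the across-trial variance of $\phi(x_t)$ is at most $F(v(t))/g^2$, whatever the mean response $m_t$ of the neuron. Since $F$ is strictly increasing, the hypotheses of Theorem 1(a) with $\mu>0$ eventually put this variance below its spontaneous value $F(v_*)/g^2$, uniformly in $m_t$.

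In one regime a sharp bound needs no convergence assumption. If $F(v_*)\le v_*$, which is the condition found in [4] for a noise-driven network to be non-chaotic, Eq. 6 gives $v_-\le v_*$ for every stimulus.

Equation 15 did not use the symmetry of $\phi$, so it also applies to the asymmetric response function of [3]. Suppose that $v(t)\to v>0$ and that $m_t$ converges in distribution to $m_\infty$. The monotone functions $r\mapsto\mathbb E\,Q(m_t,\sigma_t,r)$ then converge to a continuous limit, and hence converge uniformly. Take $q$ to be $g^2$ times that limit plus an arbitrarily small constant. Price's formula turns Eq. 15 into

$$v^2\le D^2+2g^2\,\mathbb E\Big[\operatorname{Var}_Z\Phi(m_\infty+\sqrt vZ)-v\big(\mathbb E_Z\,\phi(m_\infty+\sqrt vZ)\big)^2\Big].\tag{18}$$

With equality, this is the usual energy condition for neurons whose mean responses are frozen in time. For a given distribution of mean responses, no temporal pattern can leave more steady variability than the largest solution of that static condition.

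We now ask whether the stimulus determines how much variability is left. In [3], the noisy solution was found only where the entrained solution is unstable. Take $\phi=\tanh$ and $h(t)=b\cos(\omega t+\theta)$ with $\theta$ uniform. This is the sinusoidal input of amplitude $I=b\sqrt{1+\omega^2}$, with initial states centered on its linear response. Let $b_c$ be the unique positive solution of $g\,\mathbb E\,\phi'(b_c\cos\theta)=1$.

**Theorem 2.** *Let $\phi=\tanh$ and $g\ge2$. There are $\delta,v_1>0$, depending only on $g$, such that the following statements hold for every $b\in(b_c,b_c+\delta)$.*

*(a) There are $\epsilon,\lambda,C>0$ such that, if $v(0)$, $D$ and $1/\omega$ are at most $\epsilon$, then $v(t)\le C(D+e^{-\lambda t})$ for all $t$. If also $D=0$, the response approaches a process of period $2\pi/\omega$ in mean square.*

*(b) Let $v(0)=1$. If $0<D\le1$ and $\omega$ is large enough, depending on $g$ and $D$, then $v(t)\ge v_1$ for all $t$. If $D=0$, the same bound holds on any given interval $[0,T]$ once $\omega$ is large enough.*

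The mechanism is that a strong, fast sinusoid makes the mean slope of the neurons increase with their variance. The following bounds, which hold for every stimulus, convert a large mean slope into growth of the noise. From here on, $\|\cdot\|$ denotes the root-mean-square norm.

**Lemma 3.** *Let $a(t)=g\,\mathbb E\,\phi'(x_t)$ and $\Lambda(s,t)=\int_s^t(a-1)$. There is $c_0>0$, depending only on $g$, such that*

$$v(t)\ge c_0\,v(s)\frac{e^{2\Lambda(s,t)}}{1+t-s}\qquad(t\ge s),\tag{19}$$

$$v(t)\ge c_0D\int_0^t\frac{e^{2\Lambda(s,t)}}{\sqrt{1+t-s}}\,ds.\tag{20}$$

*Proof.* Write $\xi_t=\nu_t+\int_0^te^{-(t-s)}\eta_sds$, where $\eta$ is Gaussian with covariance $G$ and independent of $\nu$. The variables $g\phi(x_t)-\mathbb E[g\phi(x_t)\mid m]$ also have covariance $G$. By Gaussian integration by parts, their projections onto the closed span of $\xi$ are $a(t)\xi_t$.

The rules $P\eta_t=a(t)\xi_t$ and $P\nu_t=0$ therefore define a linear contraction $P$ on the closed span of $\eta$ and $\nu$. If $\Pi$ projects onto the closed span of $\nu$, then $\|X\|^2\ge\|\Pi X\|^2+\|PX\|^2$. With $\ell(s,t)=\int_s^ta$, induction gives

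$$P^k\xi_t=\int_0^te^{-(t-u)}a(u)\frac{\ell(u,t)^{k-1}}{(k-1)!}\,\xi_u\,du\qquad(k\ge1).$$

We have $\Delta\ge0$, and Eq. 10 gives $\Delta(u,s)\ge e^{-(u-s)}v(s)$ for $u\ge s$. Hence, for every $k\ge0$,

$$\sigma_t\sigma_s\ge\mathbb E\big[\xi_s\,P^k\xi_t\big]\ge v(s)\,e^{-(t-s)}\frac{\ell(s,t)^k}{k!}.$$

Since $\Pi\xi_u=\nu_u$, the Itô isometry also gives

$$v(t)\ge\sum_{k\ge0}\|\Pi P^k\xi_t\|^2\ge2D\int_0^te^{-2(t-s)}\sum_{k\ge0}\Big(\frac{\ell(s,t)^k}{k!}\Big)^2ds.$$

By Chebyshev's inequality, a Poisson distribution of mean $\ell$ has at least half its mass on $O(\sqrt{1+\ell})$ integers. Its largest probability and the sum of its squared probabilities are therefore both at least a constant times $(1+\ell)^{-1/2}$. Since $0\le\ell(s,t)\le g(t-s)$, both claims follow. ∎

*Proof of Theorem 2.* Let $\alpha(b,q)=g\,\mathbb E\,\phi'(b\cos\theta+\sqrt qZ)$, so that $a(t)=\alpha(b,v(t)+\|y_t\|^2)$. For $g\ge2$, the calculation in note [10] shows that

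$$\partial_q\alpha(b_c,0)=\tfrac g2\,\mathbb E\,\phi'''(b_c\cos\theta)>0.$$

There are therefore $\beta>0$ and $q_1\in(0,1)$ such that, for $b$ slightly above $b_c$,

$$\alpha(b,q)\ge1-\gamma+\beta q\quad(0\le q\le2q_1),\qquad\gamma:=1-\alpha(b,0)>0.\tag{21}$$

Here $\gamma\to0$ as $b\downarrow b_c$. Below, $D$ and $v(0)$ are at most one, and $C$ denotes constants depending only on $g$.

We will use a simple averaging estimate. Let $k(s,\vartheta)$ be $2\pi$-periodic with zero mean in $\vartheta$, with $k$ and $\partial_sk$ bounded by $C$. Integrating by parts against its antiderivative in $\vartheta$ gives, for a process $u$ that is continuously differentiable in mean square,

$$\Big\|\int_0^te^{-(t-s)}k(s,\omega s+\theta)u_s\,ds\Big\|\le\frac C\omega\Big(\|u_t\|+e^{-t}\|u_0\|+\int_0^te^{-(t-s)}\big(\|u_s\|+\|\dot u_s\|\big)ds\Big).\tag{22}$$

For (a), write $x=h+\nu+Y$. By Lemma 1, $\dot Y+Y$ is Gaussian and has the same second moments as $g\phi(x)$, jointly over times and trials. In particular, $\|Y_t\|=\|\int_0^te^{-(t-s)}g\phi(x_s)ds\|$. Expand

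$$\phi(x)=\phi(h)+\phi'(h)Y+O(|\nu|+Y^2).$$

The phase averages of $\phi(h)$ and $g\phi'(h)$ are $0$ and $1-\gamma$. Equation 22 and the Gaussian identity $\|Y^2\|=\sqrt3\,\|Y\|^2$ give

$$\|Y_t\|\le\frac C\omega+C\sup_s\|\nu_s\|+\int_0^te^{-(t-s)}\big(1-\gamma+C\|Y_s\|\big)\|Y_s\|\,ds.$$

Fix $\epsilon_1$ small compared with $\gamma$. If $v(0)$, $D$ and $1/\omega$ are small enough, this inequality prevents $\|Y_t\|$ from ever reaching $\epsilon_1$.

Now let $\tilde x=h+\tilde\nu+\tilde Y$ be either a second trial or the first trial advanced by one period, and put $u=Y-\tilde Y$. Then

$$\phi(x)-\phi(\tilde x)=\phi'(h)u+O\big((|Y|+|\tilde Y|)|u|+|\nu|+|\tilde\nu|\big).$$

Both $\|\nu_s\|$ and $\|\tilde\nu_s\|$ are at most $\sqrt D+e^{-s}$, and $\|\dot u\|\le C(\|u\|+\|\nu\|+\|\tilde\nu\|)$. Equation 22 and Hölder's inequality for Gaussian variables yield

$$\Big(1-\frac C\omega\Big)\|u_t\|\le Ce^{-t}+\int_0^te^{-(t-s)}\Big[\Big(1-\gamma+C\epsilon_1+\frac C\omega\Big)\|u_s\|+C\big(\sqrt D+e^{-s}\big)\Big]ds.$$

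By Gronwall's inequality, $\|u_t\|\le C_\gamma(\sqrt D+e^{-\gamma t/2})$. For two trials, this is the stated bound on $v$. For the advanced trial with $D=0$, it makes the changes over successive periods summable. This proves (a).

For (b), we first show that $\|y_t\|^2\le q_1$ over the stated times. Put $\phi_s(x)=\mathbb E\,\phi(x+\sigma_sZ)$. By Lemma 1, $\|y_t\|=\|\int_0^te^{-(t-s)}g\phi_s(h_s+y_s)ds\|$, and we expand the integrand in $y_s$ as before.

The function $\phi_s$ is odd, and the phase average of $g\phi_s'(h)$ is $\alpha(b,v(s))=a(s)+O(\|y_s\|^2)$. The functions $\phi_s$ and $\phi_s'$ have bounded derivatives in $s$ because $\dot v$ is bounded. Since $\|y\|\le g$ and $\|\dot y\|\le2g$, Eq. 22 gives

$$\|y_t\|\le\frac C\omega+\int_0^te^{-(t-s)}\big(a(s)+C\|y_s\|\big)\|y_s\|\,ds.$$

As long as $\|y\|\le\epsilon_2$, where $\epsilon_2\le g$, it follows that

$$\|y_t\|\le\frac C\omega\Big(1+\int_0^te^{\Lambda(s,t)+C\epsilon_2(t-s)}ds\Big).\tag{23}$$

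With $\epsilon_2=g$, this proves the required bound on any fixed interval $[0,T]$ for large $\omega$.

If $D>0$, we combine Eq. 20 with $v\le1+g^2$. There is then a length $L$, depending only on $g$ and $D$, such that every $t\ge2L$ has some $s\in[t-2L,t-L]$ with $\Lambda(s,t)\le-1$. Stepping backward repeatedly gives $\Lambda(s,t)\le C_D-(t-s)/(2L)$ for all $s\le t$. Choose $\epsilon_2\le\sqrt{q_1}$ with $C\epsilon_2\le1/(4L)$. For large $\omega$, the right side of Eq. 23 is below $\epsilon_2$ at all times. Since $y_0=0$, continuity gives $\|y_t\|<\epsilon_2$ for all $t$.

Finally, choose $L_0$ with $2\beta c_0q_1e^{-1}\log(1+L_0)>1$. Then choose $\delta$ so small that Eq. 21 holds and $2\gamma L_0\le1$. Consider an excursion of $v$ below $q_1$, beginning at a time $s$ with $v(s)=q_1$. During the excursion, Eq. 21 gives $a-1\ge\beta v-\gamma$. With $X(t)=2\beta\int_s^tv$, Eq. 19 implies

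$$v(t)\ge\frac{c_0q_1e^{X(t)-1}}{1+t-s}\qquad(t-s\le L_0).$$

Multiplying by $2\beta e^{-X}$ and integrating gives $1\ge2\beta c_0q_1e^{-1}\log(1+t-s)$. The excursion therefore lasts less than $L_0$. Throughout it, $v\ge v_1:=c_0q_1e^{-1}/(1+L_0)$. Outside such excursions $v\ge q_1\ge v_1$, because $c_0\le1$. ∎

Suppression of chaos has previously been studied for specific classes of input. These include noise [11] and constant input [12] in discrete time, and sinusoids [3,13,14], white noise [4] and static input [15] in continuous time. Nonstationary mean-field equations were integrated numerically in [13]. We know of no earlier bound by the spontaneous variance that covers all stimuli in the continuous-time model. The value $v_*$ was selected in [2,8] by linear stability and in [4] by assuming that correlations decay. Theorem 1(b) derives it from the initial value problem, assuming only that the variance converges. The monotonicity behind Eq. 16 is a one-dimensional case of Anderson's inequality [16], and the series behind Eq. 20 appears, for constant slope, in the memory curve of [4].

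Pazó [17] showed that the undriven stationary equations have a discontinuous transition when $\phi'''(0)>0$. In Theorem 2, the stimulus creates such a nonlinearity out of $\tanh$, much as fast driving produces coexisting phases in the Curie–Weiss model [18]. The theorem includes the network with $g=2$ simulated in Fig. 2b of [3], although the frequencies it requires may exceed those shown there.

Several questions remain open. We have not proved that $v(t)$ converges, and in the chaotic regime we do not know whether an oscillating variability can exceed $v_*$ on average. All long-time statements concern the limit $N\to\infty$. For the variable state of Theorem 2, we have not proved a positive Lyapunov exponent, or an infinite lifetime at fixed frequency when $D=0$. Some assumption on the operating point is also needed, since inputs can enhance chaos when neurons rest away from the steepest part of their response function [19].

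Within this class of networks, a fall in steady variability requires no tuning of the stimulus. A steady rise would be more informative experimentally. It would point to an ingredient outside the model, such as a different operating point, inputs aligned with the recurrent connections, or inputs that themselves vary across trials.

## References

1) M.M. Churchland et al., Nature Neurosci. **13**, 369–378 (2010).

2) H. Sompolinsky, A. Crisanti and H.J. Sommers, Phys. Rev. Lett. **61**, 259–262 (1988).

3) K. Rajan, L.F. Abbott and H. Sompolinsky, Phys. Rev. E **82**, 011903 (2010); arXiv:0912.3513.

4) J. Schuecker, S. Goedeke and M. Helias, Phys. Rev. X **8**, 041029 (2018).

5) G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455–509 (1995).

6) E. Bolthausen, Commun. Math. Phys. **325**, 333–366 (2014).

7) R. Price, IRE Trans. Inf. Theory **4**, 69–72 (1958). The formula used is $\frac{d}{dr}\mathbb E\,f_1(Z)f_2(Z_r)=\mathbb E\,f_1'(Z)f_2'(Z_r)$, for functions with bounded continuous derivatives.

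8) A. Crisanti and H. Sompolinsky, Phys. Rev. E **98**, 062120 (2018).

9) P.C. Fife and J.B. McLeod, Arch. Ration. Mech. Anal. **65**, 335–361 (1977).

10) Let $p_n=(n+\frac12)\pi$ for $n\ge0$. We have $\tanh x=2\sum_n\operatorname{Re}(x-ip_n)^{-1}$ and $\mathbb E(b\cos\theta-ip)^{-1}=i(b^2+p^2)^{-1/2}$. Differentiation gives

$$\mathbb E\,\phi'(b\cos\theta)=2\sum_n\frac{p_n}{(b^2+p_n^2)^{3/2}},\qquad\mathbb E\,\phi'''(b\cos\theta)=6\sum_n\frac{p_n(3b^2-2p_n^2)}{(b^2+p_n^2)^{7/2}}.$$

The first expression decreases in $b$. At $b=1.4$ it is at least

$$2p_0(b^2+p_0^2)^{-3/2}+2(1+b^2/p_1^2)^{-3/2}\big(\tfrac12-p_0^{-2}\big)>0.503.$$

Thus $b_c>1.4$ when $g\ge2$, and it suffices to show that the second expression is positive for $b\ge1.4$.

The $n=0$ term of the second sum is unimodal in $b$ and exceeds $0.006$ at both $b=1.4$ and $b=3$. The remaining terms total at least $-2\sum_{n\ge1}p_n^{-4}=-2(\frac16-16\pi^{-4})>-0.005$. This proves positivity on $[1.4,3]$.

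For $b\ge3$, note that on $[0,\infty)$ the function $\phi'''$ changes sign once, from negative to positive, at $x_0=\operatorname{artanh}(3^{-1/2})$. Put $k(x)=(b^2-x^2)^{-1/2}$. Then

$$\frac\pi2\,\mathbb E\,\phi'''(b\cos\theta)=k(x_0)\phi''(b)+\int_0^b\phi'''(x)\big(k(x)-k(x_0)\big)dx.$$

The integrand is nonnegative. For $x\ge x_0$, convexity in $x^2$ gives $k(x)-k(x_0)\ge k(x_0)(x^2-x_0^2)/(2b^2)$. Integration by parts gives $\int_{x_0}^3\phi'''(x)(x^2-x_0^2)dx>1$. Since $|\phi''(b)|\le8e^{-2b}$, the right side is at least $k(x_0)\big(1/(2b^2)-8e^{-2b}\big)$, which is positive.

11) L. Molgedey, J. Schuchhardt and H.G. Schuster, Phys. Rev. Lett. **69**, 3717–3719 (1992).

12) N. Bertschinger and T. Natschläger, Neural Comput. **16**, 1413–1436 (2004).

13) R. Engelken, A. Ingrosso, R. Khajeh, S. Goedeke and L.F. Abbott, arXiv:2201.09916 (2022).

14) S.J. Fournier and P. Urbani, arXiv:2511.09679 (2025).

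15) Z. Zhao, M.J. Pasek and I.M. Nemenman, arXiv:2605.26551 (2026).

16) T.W. Anderson, Proc. Amer. Math. Soc. **6**, 170–176 (1955).

17) D. Pazó, arXiv:2405.14607 (2024).

18) T. Tomé and M.J. de Oliveira, Phys. Rev. A **41**, 4251–4254 (1990); R. Xu, F. Khodabandehlou and C. Maes, arXiv:2607.05130 (2026).

19) S. Ogawa, F. Fumarola and L. Mazzucato, arXiv:2205.06884 (2022).
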